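# A SHORT CONVERGENCE PROOF FOR CONSTRAINED ADAPTIVE ARRAY PROCESSING WITH DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Zhu and Yin on the almost sure convergence of the linearly constrained adaptive array algorithm with a fixed delay and randomly varying truncations. The hypotheses are theirs: the second moments of the signals are scalar multiples of fixed matrices, two weighted series of centered signal products converge almost surely, and the effective gains tend to zero and have infinite sum. One inequality, comparing the present error with the largest error in a recent window, yields boundedness, the end of the truncations, and convergence. Under the same hypotheses, the proof also covers the delayed algorithm without truncations.

**Keywords.** adaptive array, delay, randomly varying truncations, non-stationary and correlated signals, strong convergence.

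**AMS (MOS) subject classification.** 60G35, 62L20, 93E10, 93E11.

## 1. Introduction

This paper contains an elementary proof of the main theorem of Zhu and Yin [12], which concerns a pipelined version of the adaptive beam-former. In a pipeline, each correction is computed from an iterate that is already $r$ steps old. The question is whether the algorithm still finds the optimal weights.

We first recall the problem. Let $y_n\in\mathbb R^{d\times l}$ be the array output and $\psi_n\in\mathbb R^{p\times l}$ the reference signal, $n\ge0$. A weighting matrix $x\in\mathbb R^{d\times p}$ is sought to

$$\text{minimize } E(x'y_n-\psi_n)(x'y_n-\psi_n)'\quad\text{subject to } x'C=\Phi. \tag{1.1}$$

A prime denotes the transpose and a dagger the pseudo-inverse. The constraint is taken to be solvable, that is, $\Phi=\Phi C^\dagger C$. The assumptions of [12] are as follows.

**(A1)** There are positive numbers $m_n$ and constant matrices $Q_1,Q_2,Q_3$ such that

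$$Ey_ny_n'=m_nQ_1,\qquad Ey_n\psi_n'=m_nQ_2,\qquad E\psi_n\psi_n'=m_nQ_3 .$$

**(A2)** The gains satisfy $a_n>0$, $a_nm_n\to0$ and $\sum_n a_nm_n=\infty$, and the series

$$\sum_n a_n(y_ny_n'-m_nQ_1),\qquad \sum_n a_n(y_n\psi_n'-m_nQ_2)$$

converge a.s.

Put

$$P=I-CC^\dagger,\qquad x_0=(C^\dagger)'\Phi',\qquad A=PQ_1P .$$

The minimizer considered in [12] is

$$x^*=x_0+S^*,\qquad S^*=A^\dagger(Q_2-Q_1x_0). \tag{1.2}$$

The matrix $A$ may be singular.

The recursive solution of the constrained problem goes back to Frost [3]. The undelayed algorithm with correlated, non-stationary signals was treated in [11]. The delay was introduced in [12], and pipelining was carried over to stochastic approximation in [13]. To control the delayed iterates, Zhu and Yin use the randomly varying truncations of Chen and Zhu [1]. Their proof has two lemmas on convergent subsequences, an interval-crossing argument for boundedness, a second crossing argument for the existence of a limit, and a further contradiction to identify the limit.

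Several related results are available. Lelong [8] gave a short proof for truncated algorithms without delay. Kouritzin [6] and Kouritzin and Sadeghi [7] analyzed linear recursions with non-negative definite coefficients path by path, without delay or truncation; see also [10]. Redder, Ramaswamy and Karl [9] proved stability under delays and martingale difference noise, using rescaling and a limiting differential equation. We know of no later proof of the theorem of [12] itself.

Our aim is to derive the whole theorem from one estimate. Looking back from time $n$ over a window of fixed total gain, we show that

$$\text{error at time } n\ \le\ q\cdot(\text{largest error in the window})+o(1),\qquad q<1,$$

with an extra constant $|S^*|$ if the window contains a truncation. The estimate needs no prior bound on the iterates. It gives boundedness by induction, and boundedness stops the truncations. The constant then disappears, and the same estimate gives convergence.

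The ingredients are familiar. Contraction over a block of small total gain is standard for linear stochastic approximation [6], [7]. The use of a trace to bound a sum of norms appears in (3.11)–(3.12) of [12]. Inequalities involving a maximum over the past go back to Halanay [4]; the last step of our proof is essentially Lemma 3.2 of Feyzmahdavian and Johansson [2] with a vanishing forcing term. A running maximum is also used in [9]. What is added here is their combination in a single inequality that absorbs both the delay and the truncations. No result of these papers is needed in the proofs.

Section 2 defines the algorithm. The inequality and the boundedness theorem are in Section 3, and the convergence theorem is in Section 4. Section 5 contains some closing remarks.

## 2. Algorithm with delay

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm, so that $|UV|\le\|U\|\,|V|$. Fix an integer $r\ge0$. The delayed algorithm starts from $x_j=x_0$, $0\le j\le r$, and continues by

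$$x_{n+1}=x_0+P\big(x_n+a_{n-r}\,y_{n-r}(\psi_{n-r}'-y_{n-r}'x_{n-r})\big),\qquad n\ge r. \tag{2.1}$$

Since $Px_0=0$, the matrices $S_n=x_n-x_0$ satisfy $S_{n+1}=S_n+a_{n-r}O_{n-r}$, where

$$O_n=Py_n\big(\psi_n'-y_n'(S_n+x_0)\big). \tag{2.2}$$

To introduce truncations, take bounds $B_j\to\infty$. Start from $S_0=\dots=S_r=0$ and $\sigma(r)=0$. For $n\ge r$, form the trial value

$$\tilde S_{n+1}=S_n+a_{n-r}O_{n-r} \tag{2.3}$$

and set

$$\big(S_{n+1},\sigma(n+1)\big)=\begin{cases}\big(\tilde S_{n+1},\ \sigma(n)\big),&\text{if } |\tilde S_{n+1}|<B_{\sigma(n)},\\ \big(0,\ \sigma(n)+1\big),&\text{otherwise.}\end{cases} \tag{2.4}$$

We call step $n$ *ordinary* in the first case and a *truncation* in the second. We allow $B_j=\infty$, so that (2.1) is the special case $B_j\equiv\infty$.

**Remark.** This is algorithm (2.5)–(2.6) of [12], where the trial value is denoted by $S^*_{n+1}$. As in [1], every truncation advances the counter $\sigma$. The printed formulas of [12] disagree on this point when $|\tilde S_{n+1}|$ equals the bound exactly. Such a tie may be treated either as an ordinary step or as a counted truncation, with no change in our proofs. Remark (3) of Section 5 shows that it cannot be treated as an uncounted truncation.

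## 3. Boundedness

Let $\Pi=AA^\dagger$ be the orthogonal projection onto the range of $A$. That range lies in the range of $P$, so $P\Pi=\Pi$ and $A^\dagger P=A^\dagger$. For $n\ge0$ define

$$e_n=S_n-S^*,\qquad \gamma_{n+r}=a_nm_n,$$

$$A_{n+r}=a_nPy_ny_n'P,\qquad b_{n+r}=a_nPy_n(\psi_n'-y_n'x^*).$$

The first lemma expresses the algorithm in these terms. It is the only place where probability is used.

**Lemma 3.1.** *Under (A1) and (A2), the following hold a.s. The series $\sum_n(A_n-\gamma_nA)$ and $\sum_n b_n$ converge, $\Pi e_n=e_n$ for all $n$, and*

$$\tilde S_{n+1}-S^*=e_n-A_ne_{n-r}+b_n,\qquad n\ge r. \tag{3.1}$$

**Proof:** The matrix $z_n=(I-\Pi)Py_n$ satisfies $Ez_nz_n'=m_n(I-\Pi)A(I-\Pi)=0$. Hence, a.s.,

$$Py_n=\Pi Py_n\quad\text{for all } n. \tag{3.2}$$

The columns of every $O_n$ therefore lie in the range of $A$. By induction so do those of every $S_n$, and by (1.2) so do those of $S^*$. Thus $e_n=\Pi e_n=Pe_n$. Substituting $S_n+x_0=x^*+Pe_n$ in (2.2) gives $a_nO_n=b_{n+r}-A_{n+r}e_n$, which proves (3.1).

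Multiply (3.2) on the right by $y_n'$ or $\psi_n'$ and take expectations. This gives $PQ_i=\Pi PQ_i$ for $i=1,2$, whence

$$PQ_1S^*=AS^*=\Pi P(Q_2-Q_1x_0)=P(Q_2-Q_1x_0).$$

In other words, $PQ_1x^*=PQ_2$. Consequently

$$b_{n+r}=a_nP(y_n\psi_n'-m_nQ_2)-a_nP(y_ny_n'-m_nQ_1)x^*,$$

$$A_{n+r}-\gamma_{n+r}A=a_nP(y_ny_n'-m_nQ_1)P,$$

and both series converge by (A2). ∎

From now on we fix a sample path on which Lemma 3.1 holds. If $A=0$, then $\Pi=0$ and $e_n=0$ for all $n$. Suppose that $A\neq0$. Let $\lambda$ be its smallest positive eigenvalue, and put $c=\operatorname{tr}A$ and $\eta=\lambda/(2c^2)$. Since $\lambda\le c$, we have

$$c\eta\le\tfrac12,\qquad 1-\lambda\eta+c^2\eta^2=1-\frac{\lambda^2}{4c^2}\in[\tfrac34,1). \tag{3.3}$$

Fix $q$ with $1-\lambda^2/(4c^2)<q<1$.

For large $n$, let $k=k(n)$ be the largest integer below $n$ such that $\sum_{j=k}^{n-1}\gamma_j\ge\eta$. Because $\sum_j\gamma_j=\infty$, this integer exists and tends to infinity with $n$. By maximality the sum is less than $\eta+\gamma_k$, so it tends to $\eta$. Define

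$$M_n=\max_{k-2r\le j<n}|e_j| .$$

Let $\chi_n=1$ if one of the steps $k-r,\dots,n-1$ is a truncation, and $\chi_n=0$ otherwise.

**Lemma 3.2.** *Assume (A1), (A2) and $A\ne0$. On the fixed path there is a sequence $\varepsilon_n\to0$ such that, for all large $n$,*

$$|e_n|\le qM_n+\chi_n|S^*|+2\varepsilon_n. \tag{3.4}$$

**Proof:** Lemma 3.1 and the Cauchy criterion, together with $k\to\infty$ and $\gamma_j\to0$, give

$$W_n:=\sum_{j=k}^{n-1}A_j\to\eta A,\qquad T_n:=\sum_{j=k-r}^{n-1}\operatorname{tr}A_j\to c\eta,$$

$$\varepsilon_n:=\max_{k-r\le i\le j\le n}\Big|\sum_{t=i}^{j-1}b_t\Big|\to0 .$$

By (3.3), $T_n\le q$ for large $n$. Each $A_t$ is non-negative definite, so $\|A_t\|\le\operatorname{tr}A_t$. Summing (3.1), we therefore obtain

$$|e_j-e_i|\le T_nM_n+\varepsilon_n \tag{3.5}$$

whenever $k-r\le i\le j\le n$ and the steps $i,\dots,j-1$ are ordinary.

If $\chi_n=1$, let step $i-1$ be the last truncation among the steps $k-r,\dots,n-1$. Then $e_i=-S^*$, and (3.5) with $j=n$ gives (3.4).

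If $\chi_n=0$, sum (3.1) from $k$ to $n-1$ and use $e_k=\Pi e_k$:

$$e_n=(\Pi-W_n)e_k+\sum_{j=k}^{n-1}A_j(e_k-e_{j-r})+\sum_{j=k}^{n-1}b_j .$$

Both $k$ and $j-r$ lie in $[k-r,n]$, so (3.5) applies to each difference $e_k-e_{j-r}$. Hence

$$|e_n|\le\big(\|\Pi-W_n\|+T_n^2\big)M_n+(1+T_n)\varepsilon_n .$$

The matrix $\Pi-\eta A$ is symmetric and vanishes on the kernel of $A$. Its other eigenvalues are $1-\eta\mu$, where $\mu\in[\lambda,c]$ runs through the positive eigenvalues of $A$. Since $c\eta\le\frac12$, its norm is $1-\lambda\eta$. The coefficient of $M_n$ thus tends to $1-\lambda\eta+c^2\eta^2<q$, and (3.4) follows. ∎

**Theorem 3.3.** *Under (A1) and (A2), with probability one the sequence $\{S_n\}$ of (2.3)–(2.4) is bounded and is truncated only finitely many times.*

**Proof:** Boundedness is trivial if $A=0$. Otherwise, (3.4) provides an $N$ such that

$$|e_n|\le q\max_{j<n}|e_j|+|S^*|+1,\qquad n\ge N.$$

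Choose $D\ge\max_{j<N}|e_j|$ so large that $qD+|S^*|+1\le D$. By induction, $|e_n|\le D$ for all $n$.

In either case $A_n\to0$ and $b_n\to0$ by Lemma 3.1, so (3.1) shows that the trial values are bounded as well. Choose $J$ with $B_J>\sup_n|\tilde S_n|$. No truncation can occur while the counter equals $J$, so there are at most $J$ truncations. ∎

## 4. Convergence

**Theorem 4.1.** *Assume (A1) and (A2). For every fixed delay $r\ge0$ and all bounds $B_j\to\infty$, the sequence defined by (2.3)–(2.4) satisfies $S_n\to S^*$ a.s. In particular, taking $B_j\equiv\infty$, the untruncated algorithm (2.1) satisfies $x_n\to x^*$ a.s.*

**Proof:** We may suppose that $A\neq0$. By Theorem 3.3, $L=\limsup_n|e_n|$ is finite. The same theorem and $k(n)\to\infty$ give $\chi_n=0$ for large $n$. Also $\limsup_nM_n\le L$, again because $k(n)\to\infty$. Taking upper limits in (3.4) yields $L\le qL$, so $L=0$. ∎

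## 5. Conclusion

We close with three comments on the proof.

(1) Theorems 3.3 and 4.1 contain the theorems with the same numbers in [12]. Both follow from (3.4), which comes from summing the recursion over one window. The proof uses no convergent subsequences, interval crossings, products of random matrices or limiting differential equation. The delay only lengthens the window by a fixed number of steps, whose total gain tends to zero.

(2) The truncations were introduced in [12] as a device for the analysis, and convergence is stated there for the truncated algorithm. Theorem 4.1 shows that under (A1) and (A2) they can be dropped. The reason is the bound $\|A_j\|\le\operatorname{tr}A_j$. It turns the conditional convergence in (A2) into control of $\sum\|A_j\|$ over a window, however large the iterates may be. Window conditions on the noise are customary in stochastic approximation [5].

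(3) The convention that every truncation advances the counter is necessary. Take scalar signals $y_n=\psi_n=1$, with $m_n=1$, $C=\Phi=0$ and $B_0=\frac12$, so that $S^*=1$. Suppose that a trial value equal to $B_0$ were reset to $0$ without being counted. Divide the steps into consecutive runs of lengths $1,2,3,\dots$, and during the run of length $\nu$ choose

$$a_{n-r}=\frac1{2\nu(1-S_{n-r})}.$$

Each step of that run adds $1/(2\nu)$, and its last trial value is exactly $\frac12$. Hence $0\le S_n<\frac12$ for all $n$, and $S_n$ does not tend to $S^*$. Yet $1/(2\nu)\le a_{n-r}\le1/\nu$ throughout the run, so (A1) and (A2) hold.

## REFERENCES

[1] H.F. Chen and Y.M. Zhu, Stochastic approximation procedures with randomly varying truncations, Scientia Sinica (Series A) 29 (1986), 914–926.

[2] H.R. Feyzmahdavian and M. Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, J. Mach. Learn. Res. 24 (2023); arXiv:2109.04522.

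[3] O.L. Frost III, An algorithm for linearly constrained adaptive array processing, Proc. IEEE 60 (1972), 926–935.

[4] A. Halanay, *Differential Equations: Stability, Oscillations, Time Lags*, Academic Press, 1966.

[5] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer-Verlag, 1978.

[6] M.A. Kouritzin, On the convergence of linear stochastic approximation procedures, IEEE Trans. Inform. Theory 42 (1996), 1305–1309.

[7] M.A. Kouritzin and S. Sadeghi, Convergence rates and decoupling in linear stochastic approximation algorithms, SIAM J. Control Optim. 53 (2015); arXiv:1501.02414.

[8] J. Lelong, Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions, Statist. Probab. Lett. 78 (2008); arXiv:0706.0841.

[9] A. Redder, A. Ramaswamy and H. Karl, Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays, arXiv:2305.07091 (2023).

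[10] H. Walk and L. Zsidó, Convergence of the Robbins–Monro method for linear problems in a Banach space, J. Math. Anal. Appl. 139 (1989), 152–177.

[11] Y.M. Zhu and G. Yin, Adaptive filter with constraint and correlated nonstationary signals, Systems & Control Letters 10 (1988), 271–279.

[12] Y.M. Zhu and G. Yin, A new algorithm for constrained adaptive array processing, IMA Preprint Series #443, August 1988.

[13] Y.M. Zhu and G. Yin, Stochastic approximation in real time: a pipe line approach, J. Comput. Math. 12 (1994).
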